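# THE DUBOVITSKII–MILYUTIN THEOREM WITHOUT A SEPARATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Dubovitskii–Milyutin criterion for finitely many nonempty open convex cones and a subspace of a real normed space to have no common point. The proof uses Zorn's lemma and the connectedness of an interval, once each. No separation or extension theorem is assumed.

The subject of this note is the theorem on which Dubovitskii and Milyutin based their treatment of extremum problems with constraints. It is stated without proof in [1] and developed in [2]. The usual proofs rest on the theorem on separation of convex sets, which is essentially the case of a single cone (Example 1 below) and so contains the difficulty. Here the whole theorem is proved directly. The two devices used, a diagonal and a maximal subspace, are classical. The simplification lies in obtaining all the multipliers from them at once, without the intermediate theorems.

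In outline, the method is as follows. If the cones and the subspace have no common point, the product of the cones misses the diagonal copy of the subspace. Enlarge this copy as far as possible while it still misses the product. Modulo the enlarged subspace, every vector turns out to be a multiple of one fixed vector, and the coefficients are the multipliers.

Let $W$ be a real normed space. By a convex cone we mean a set closed under addition and under multiplication by positive numbers. The data are:

1. Nonempty open convex cones $\Omega_1,\dots,\Omega_s$ in $W$, where $s\ge1$.
2. A linear subspace $L$ of $W$.

Nonemptiness is the assumption in [1] that the cones have interior points. We do not need $W$ to be complete or $L$ to be closed. Write $\Omega_i^*$ for the continuous linear functionals that are nonnegative on $\Omega_i$, and $L^*$ for those that vanish on $L$. The condition written in [1] as $\Omega_1\dots\Omega_s\cdot L=0$ means that the intersection is empty.

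**Theorem** (Dubovitskii and Milyutin). *Under assumptions 1 and 2, the set $\Omega_1\cap\dots\cap\Omega_s\cap L$ is empty if and only if*

$$\omega_1+\dots+\omega_s+l=0 \tag{1}$$

*for some $\omega_i\in\Omega_i^*$ and $l\in L^*$ that are not all zero.*

**Proof.** Suppose the intersection is empty. In $W^s$, the open convex cone $P=\Omega_1\times\dots\times\Omega_s$ then misses the subspace $D=\{(w,\dots,w):w\in L\}$. The family of subspaces containing $D$ and missing $P$ is closed under unions of nonempty chains, so by Zorn's lemma it has a maximal member $H$. Fix $e=(e_1,\dots,e_s)\in P$.

1) **Modulo $H$, every $x\in W^s$ is a unique multiple of $e$.** The set $Q=P+H$ is an open convex cone not containing $0$, so $Q$ and $-Q$ are disjoint open sets. The arc

$$y(t)=te+(1-t^2)x,\qquad -1\le t\le1,$$

runs from $-e\in-Q$ to $e\in Q$. Being connected, it has a point $y=y(t)$, with $|t|<1$, that lies in neither set. No real multiple of $y$ belongs to $Q$, which means that $H+\mathbb Ry$ misses $P$. By maximality $y\in H$, and hence $x\in H+\mathbb Re$. The multiple is unique because $e\notin H$.

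2) **The multipliers.** Define linear functionals $\omega_i$ on $W$ by

$$(0,\dots,w,\dots,0)-\omega_i(w)\,e\in H, \tag{2}$$

where $w$ stands in the $i$-th place. If $w\in\Omega_i$ and $\omega_i(w)<0$, the vector (2) also lies in $P$, which is impossible. Thus $\omega_i\ge0$ on $\Omega_i$. For any $a\in\Omega_i$ it follows that $\omega_i(a\pm w)\ge0$ when $w$ is small, that is,

$$|\omega_i(w)|\le\omega_i(a)\quad\text{for all $w$ near }0. \tag{3}$$

So $\omega_i$ is continuous and belongs to $\Omega_i^*$. Adding the relations (2), we get

$$(w_1,\dots,w_s)\equiv\big(\omega_1(w_1)+\dots+\omega_s(w_s)\big)\,e\pmod H.$$

For the vectors of $D\subset H$, this says that $l=-(\omega_1+\dots+\omega_s)$ vanishes on $L$. For the vector $e$, it says that $\sum_i\omega_i(e_i)=1$, so the functionals are not all zero.

3) **The converse.** Suppose that (1) holds with $\omega_i\in\Omega_i^*$, $l\in L^*$, and that $a$ lies in the intersection. The numbers $\omega_i(a)$ are nonnegative and sum to zero, so each is zero. Inequality (3), which used only nonnegativity on $\Omega_i$, gives $\omega_i=0$ for every $i$. Then $l=0$ as well. ∎

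Let us compare this with earlier proofs. The descriptions of the books [3–5] are from memory.

In Girsanov's lectures [3], the subspace is separated from the intersection of the open cones. The separating functional is then split into $s$ terms by a formula for the dual of an intersection of cones, which is derived from Krein's extension theorem in a product space.

The shortest earlier proof known to me is the familiar variant that separates $P$ from $D$ directly. The passage to $P$ and $D$ above is taken from it. That proof is brief when the separation theorem is quoted, so the comparison here is between complete arguments, starting from Zorn's lemma. The two usual ways to complete it are these:

- One constructs a Minkowski functional, proves it sublinear, proves the Hahn–Banach extension theorem, and deduces separation.
- One proves Mazur's theorem by showing that a maximal subspace missing an open convex set is a closed hyperplane. This is done in [4] through a quotient topology and a lemma in the plane, and in [5] by a case distinction and the connectedness of a segment.

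In either case one then splits the separating inequality into its $s$ components by a scaling limit.

The argument of [5] is the closest to ours. Step 1 is a condensed form of it, and the idea of that step is not new. In the proof above, one arc replaces the case distinction, and the closedness of $H$ is never needed. No separating inequality is formed or split, since each sign condition is read off from (2). The single estimate (3) gives both continuity and the converse. Compared with [3] or with the route through the Minkowski functional, whole auxiliary theorems disappear. Compared with the diagonal argument completed by [5], the saving is more modest and consists of the steps just listed.

Extensions of the theorem are treated in [6, 7], and an approximate version in [8].

**Examples.**

**1. Separation of two convex sets.** Let $A$ and $B$ be disjoint nonempty convex sets in $W$, with $A$ open. Then

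$$\Omega_1=\bigcup_{\lambda>0}\lambda(A-B)$$

is a nonempty open convex cone missing $L=\{0\}$. The theorem with $s=1$ gives a continuous linear functional $\omega_1\ne0$ such that $\omega_1(a)\ge\omega_1(b)$ for all $a\in A$, $b\in B$. Thus every complete proof of the theorem also proves the separation theorem, which is why we have not quoted the latter.

**2. A cone in place of the subspace.** The theorem is often used with $L$ replaced by a nonempty convex cone $K$, not necessarily open, and with $l$ required to be nonnegative on $K$. The same proof covers this form.

Suppose that $\Omega_1\cap\dots\cap\Omega_s\cap K$ is empty. An open cone containing $0$ equals $W$, so $0$ does not belong to all the $\Omega_i$. We may therefore adjoin $0$ to $K$. The set

$$P'=P-\{(k,\dots,k):k\in K\}$$

is then an open convex cone that contains $P$ and does not contain $0$. Take for $H$ a maximal subspace missing $P'$, and keep $e\in P$. Step 1 applies with $P'$ in place of $P$. As before, (2) defines functionals $\omega_i\in\Omega_i^*$ with $\sum_i\omega_i(e_i)=1$.

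For $k\in K$ put $c=\sum_i\omega_i(k)$. The vector $ce-(k,\dots,k)$ lies in $H$, and it would lie in $P'$ if $c>0$. Hence $l=-\sum_i\omega_i$ is nonnegative on $K$. Step 3 is unchanged, except that $l(a)$ is one more nonnegative summand.

## CITED LITERATURE

1. A. Ya. Dubovitskii, A. A. Milyutin, Extremum problems in the presence of constraints, *Dokl. Akad. Nauk SSSR* **149**, No. 4 (1963).

2. A. Ya. Dubovitskii, A. A. Milyutin, Extremum problems in the presence of restrictions, *Zh. Vychisl. Mat. i Mat. Fiz.* **5**, No. 3 (1965), 395–453.

3. I. V. Girsanov, *Lectures on Mathematical Theory of Extremum Problems*, Lecture 5, Springer, 1972.

4. H. H. Schaefer, *Topological Vector Spaces*, Ch. II, Macmillan, 1966.

5. A. P. Robertson, W. Robertson, *Topological Vector Spaces*, Ch. II, Cambridge University Press, 1964.

6. M. Vlach, A separation theorem for finite families, *Comment. Math. Univ. Carolinae* **12**, No. 4 (1971), 655–660.

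7. V. Averbuch, A generalization of Dubovitskij–Miliutin theorem, *Acta Univ. Carolinae Math. Phys.* **41**, No. 2 (2000), 5–6.

8. A. V. Dmitruk, N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, arXiv:2202.01707 (2022), §3.
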